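Claude

*Autonomous unpublished manuscript*

*Research Article*

# Exact Criteria for Generic Well-Posedness of Equilibrium Problems on Arbitrary Metric Spaces

**Abstract.** We consider Zaslavski's space of approximately solvable equilibrium problems, with the uniform metric. Its bifunctions are continuous, vanish on the diagonal, and are uniformly small near it. We determine all metric spaces, complete or not, on which a generic problem of this class is well-posed. On these spaces the ill-posed problems form a σ-porous set, with holes of asymptotically optimal size. Generic existence and generic uniqueness are also characterized separately. If uniform smallness near the diagonal is not required, generic existence holds on every metric space, and generic well-posedness holds exactly when there is at most one isolated point. For both classes we also determine when the ill-posed problems are nowhere dense.

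## 1. Introduction

Equilibrium problems give a common form to minimization problems, variational inequalities and saddle point problems [1]. This paper concerns their typical behavior when neither convexity nor monotonicity is assumed.

Throughout, $(X,\rho)$ is a metric space with at least two points. **It need not be complete.** We write $X'$ for the set of its nonisolated points and $B(x,r)$ for closed balls. For $f:X\times X\to\mathbb R$, the problem is

$$\text{find } x\in X \text{ with } f(x,y)\ge 0 \text{ for every } y\in X. \tag{P}$$

Let $\mathcal A_0$ consist of the continuous functions on $X\times X$ that vanish on the diagonal. Put $\|f\|=\sup|f|\in[0,\infty]$, and give $\mathcal A_0$ the complete metric $\min\{1,\|f-g\|\}$. For $\delta\ge0$, define the closed set

$$S(f,\delta)=\{x\in X: f(x,y)\ge-\delta\ \ \forall y\in X\}. \tag{1.1}$$

As in [2], we use two properties of a function $f\in\mathcal A_0$.

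(P1) $S(f,\delta)\neq\emptyset$ for every $\delta>0$.

(P2) $\sup\{|f(x,y)|:\rho(x,y)\le r\}\to0$ as $r\to0^+$.

Let $\mathcal B$ be the set of functions with (P1), let $\mathcal A_1$ be the set of those with (P2), and put $\mathcal A=\mathcal A_1\cap\mathcal B$. These sets are closed in $\mathcal A_0$, hence complete.

We call $f\in\mathcal B$ *well-posed* if

(i) the problem (P) has exactly one solution $x_f$;

(ii) for every $\epsilon>0$ there is $\delta>0$ such that $\rho(x,x_f)<\epsilon$ whenever $h\in\mathcal A_0$, $\|h-f\|<\delta$ and $x\in S(h,\delta)$.

Otherwise $f$ is *ill-posed*.

Put $D(x)=\{\rho(x,y):y\in X\}$. Zaslavski [2, Theorem 1.1] proved that the well-posed functions are residual in $\mathcal A$ if $X$ is complete and has the following property.

(P3) For some $\Delta>0$, every set $D(x)$ meets every nondegenerate closed interval contained in $(0,\Delta)$.

This is the closest result known to us. Generic uniqueness for monotone equilibrium problems is studied in [3]. For several classes of minimization and best approximation problems, the ill-posed ones form a σ-porous set [4, 5]. Generic well-posedness of supinf problems is treated in [6, 7]. The results of [7] assume compact-valued constraints whose graph contains a dense completely metrizable subspace. For the minimization of bounded continuous functions, generic well-posedness is equivalent to the presence of such a subspace in the domain [8]. We will see that no completeness condition is needed for (P).

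We call a subset $\mathcal E$ of a space $\mathcal Y\subset\mathcal A_0$ *strongly porous in* $\mathcal Y$ if, for all $f\in\mathcal E$ and all $t,\lambda\in(0,1)$, there is $g\in\mathcal Y$ with

$$\|g-f\|\le t,\qquad \{h\in\mathcal Y:\|h-g\|<\lambda t\}\cap\mathcal E=\emptyset. \tag{1.2}$$

Since $f\in\mathcal E$, no value $\lambda>1$ is possible in (1.2). A countable union of strongly porous sets is *σ-strongly porous*. Both properties pass to subsets. Strongly porous sets are nowhere dense, and σ-strongly porous sets are σ-porous, hence meager.

A *scale* is a sequence of intervals $J_i=[a_i,b_i]$ with $0<b_{i+1}<a_i<b_i$ and $b_i\to0$. We introduce three conditions on $X$.

(W) There are a scale and a point $p\in X$ such that, for each $x\ne p$, the set $D(x)$ meets every $J_i$.

(E) There is a scale such that, for each $x\in X'$, the set $D(x)$ meets every $J_i$.

(U) There are a scale and a point $p\in X$ such that, for each $x\ne p$, the set $D(x)$ meets all but finitely many $J_i$.

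Our main result is the following.

**Theorem 1.1.** *The following statements are equivalent:*

(a) *$X$ satisfies* (W)*;*

(b) *the ill-posed elements of $\mathcal A$ form a σ-strongly porous set in $\mathcal A$;*

(c) *the well-posed elements of $\mathcal A$ are dense in $\mathcal A$;*

(d) *the elements of $\mathcal A$ with exactly one solution are residual in $\mathcal A$.*

Clearly (P3) implies (W). Thus Theorem 1.1 removes completeness from the theorem of [2], replaces (P3) by a necessary and sufficient condition, and strengthens the conclusion. Existence and uniqueness have their own criteria.

**Theorem 1.2.** (a) *If* (E) *holds, the functions without solutions form a σ-strongly porous set in $\mathcal A$. If* (E) *fails, they are residual in a nonempty open subset of $\mathcal A$ that contains no well-posed function.*

(b) *If* (U) *holds, the functions with more than one solution form a σ-strongly porous set in $\mathcal A$. If* (U) *fails, they form a nonmeager set in $\mathcal A$.*

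The next theorem dispenses with (P2).

**Theorem 1.3.** *For every $X$, the functions without solutions form a σ-strongly porous set in $\mathcal B$. If $X$ has at most one isolated point, so do the ill-posed functions. If $X$ has at least two isolated points, all functions in some nonempty open subset of $\mathcal B$ have more than one solution.*

Call $f\in\mathcal B$ *rigid* if $S(f,\delta)$ is a singleton for some $\delta>0$. Then $f$ is well-posed, and every $h\in\mathcal B$ with $\|h-f\|<\delta$ has *the same* unique solution (Lemma 2.1).

**Theorem 1.4.** *Assume either that $\mathcal Y=\mathcal A$ and* (W) *holds, or that $\mathcal Y=\mathcal B$ and $X$ has at most one isolated point. The following statements are equivalent:*

(a) *no point of $X'$ has a compact neighborhood in $X$;*

(b) *the nonrigid elements of $\mathcal Y$ form a strongly porous set in $\mathcal Y$;*

(c) *the ill-posed elements of $\mathcal Y$ are nowhere dense in $\mathcal Y$.*

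Finally, one form of Theorem 1.1 needs no hypothesis on $X$. Let $\partial\mathcal A$ be the boundary of $\mathcal A$ in $\mathcal A_1$.

**Theorem 1.5.** *For every $X$, the ill-posed elements of $\partial\mathcal A$ form a σ-strongly porous set in $\partial\mathcal A$. Moreover, $\partial\mathcal A=\mathcal A$ if and only if there is a scale such that every $D(x)$ meets every $J_i$.*

Examples are given in Section 7.

## 2. Auxiliary results

For $f,h\in\mathcal A_0$ and $\gamma,\delta\ge0$,

$$\|h-f\|\le\gamma\quad\Longrightarrow\quad S(h,\delta)\subset S(f,\delta+\gamma). \tag{2.1}$$

For $s,\eta>0$, set

$$\psi_s(x,y)=\min\{1,\rho(x,y)/s\},\qquad \theta_\eta(\xi)=\max\{\xi,\min\{\xi+\eta,0\}\}\quad(\xi\in\mathbb R). \tag{2.2}$$

Then $\psi_s\in\mathcal A_1$. The function $\theta_\eta$ is continuous and satisfies

$$0\le\theta_\eta(\xi)-\xi\le\eta,\qquad |\theta_\eta(\xi)|\le|\xi|,\qquad \theta_\eta(\xi)\le\max\{\xi,0\},\qquad \theta_\eta(\xi)\ge0\ \text{ if }\xi\ge-\eta. \tag{2.3}$$

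Thus $f\mapsto\theta_\eta\circ f$ maps each of $\mathcal A_0$ and $\mathcal A_1$ into itself, and every point of $S(f,\eta)$ is a solution for $\theta_\eta\circ f$. This truncation takes the place of the partition of unity in [2, Lemma 2.1].

**Lemma 2.1.** *Let $f\in\mathcal B$. Suppose that for each $n\ge1$ there is $\delta>0$ such that $S(f,\delta)$ lies in a compact set of diameter at most $1/n$. Then $f$ is well-posed. In particular, rigid functions are well-posed. If $S(f,\delta)$ is a singleton, every $h\in\mathcal B$ with $\|h-f\|<\delta$ is rigid and has the same solution as $f$.*

*Proof.* For small $\delta>0$, the sets $S(f,\delta)$ are nonempty, compact and nested, and their diameters tend to zero. Their intersection $S(f,0)$ is therefore a singleton $\{x_f\}$. Given $\epsilon>0$, choose $\delta>0$ with $\operatorname{diam}S(f,2\delta)<\epsilon$. Then (ii) follows from (2.1). For the last assertion, (2.1) gives $\emptyset\ne S(h,\gamma)\subset S(f,\delta)$ for all small $\gamma>0$. □

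Call $Q\subset X$ *thick* if for each $b>0$ there is $a\in(0,b)$ such that $D(x)\cap[a,b]\neq\emptyset$ for all $x\in Q$. Equivalently, there is a scale all of whose intervals meet every $D(x)$, $x\in Q$. Subsets and finite unions of thick sets are thick, and $\{x\}$ is thick exactly when $x\in X'$. Condition (E) says that $X'$ is thick, and (W) says that some $X\setminus\{p\}$ is thick.

**Lemma 2.2.** (a) *Condition* (W) *implies* (E) *and* (U)*. Condition* (U) *implies that $X$ has at most one isolated point. If* (E) *holds and $X$ has at most one isolated point, then* (W) *holds.*

(b) *If $Q$ is not thick, there are $b>0$ and points $x_n\in Q$ such that*

$$B(x_n,b)\subset B(x_n,1/n),\qquad n\ge1. \tag{2.4}$$

*If also $Q\subset X'$, we may require $\rho(x_n,x_m)>b$ for $n\ne m$.*

(c) *Assume* (2.4)*. Let $h\in\mathcal A_1$ satisfy $h(x_n,y)\ge0$ whenever $n\ge1$ and $\rho(x_n,y)>b$. Then each $S(h,\delta)$, $\delta>0$, contains $x_n$ for all large $n$. In particular, $h\in\mathcal A$.*

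*Proof.* (a) Under (W), condition (U) is obvious, and $X'$ lies in the union of the thick sets $X\setminus\{p\}$ and $\{p\}\cap X'$. Under (U), we have $X\setminus\{p\}\subset X'$. For the last claim, choose $p$ with $X\setminus\{p\}\subset X'$.

(b) There is $b>0$ such that, for every $a\in(0,b)$, some $x\in Q$ has $D(x)\cap[a,b]=\emptyset$. Taking $a<\min\{b,1/n\}$ gives (2.4).

Let $Q\subset X'$, fix $m$, and choose $z$ with $0<\rho(z,x_m)<b$. Suppose that $\rho(x_n,x_m)\le b$ for infinitely many $n$. For these $n$, (2.4) gives $\rho(x_n,x_m)\le1/n$. For the large ones we then have $z\in B(x_n,b)$, so $\rho(z,x_m)\le2/n$, which is impossible. Thus, for each $m$, we have $\rho(x_n,x_m)>b$ for all large $n$. It remains to pass to a subsequence, which preserves (2.4).

(c) By (2.4), $h(x_n,y)$ can be negative only if $\rho(x_n,y)\le1/n$. Apply (P2). □

**Lemma 2.3.** *Let $Z\subset X$ be nonempty and closed, and let $(y_k)$ be a sequence with no subsequence converging in $X$. There is a continuous $u:X\times X\to[0,1]$ that vanishes on $Z\times X$ and is such that, for each $x\notin Z$, we have $u(x,y_k)=1$ for all large $k$.*

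*Proof.* Let $\rho(x,Z)$ be the distance from $x$ to $Z$, and put

$$u(x,y)=\sup_{k\ge1}\Big(\min\{1,k\rho(x,Z)\}\cdot\max\{0,1-k\rho(y,y_k)\}\Big).$$

For each $y$ we have $\liminf_k\rho(y,y_k)>0$, so some neighborhood of $y$ meets $B(y_k,1/k)$ for only finitely many $k$. Hence $u$ is locally a maximum of finitely many continuous functions. The other assertions follow from the formula. □

A *weight* is a function $\psi\in\mathcal A_0$ with $0\le\psi\le1$. Put

$$T(f,\eta,\psi)=\{x\in X:\text{ there is } y\in X \text{ with } f(x,y)\le\eta \text{ and } \psi(x,y)=1\}. \tag{2.5}$$

A pair $(\mathcal Y,Q)$ is *admissible* if either $\mathcal Y=\mathcal A$ and $Q$ is thick, or $\mathcal Y=\mathcal B$ and $Q=X'$.

**Lemma 2.4.** *Let $(\mathcal Y,Q)$ be admissible, $f\in\mathcal Y$ and $\eta>0$. There is a weight $\psi$, belonging to $\mathcal A_1$ if $\mathcal Y=\mathcal A$, such that*

$$Q\cup\big(X\setminus S(f,\eta)\big)\subset T(f,\eta,\psi). \tag{2.6}$$

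*Proof.* Let $\mathcal Y=\mathcal A$ and let $Q$ be thick. Choose $b>0$ such that $|f(x,y)|\le\eta$ whenever $\rho(x,y)\le b$. Take $a\in(0,b)$ from the definition of thickness and put $\psi=\psi_a$. Then $Q\subset T(f,\eta,\psi)$. If $x\notin S(f,\eta)$, some $y$ has $f(x,y)<-\eta$. This forces $\rho(x,y)>b$, so $\psi(x,y)=1$.

Now let $\mathcal Y=\mathcal B$ and $Q=X'$. The set

$$O=\{x\in X: f(x,y)<\eta\text{ for some }y\ne x\}$$

is open and contains both $X'$ and $X\setminus S(f,\eta)$. Define $\tau=1$ outside $O$, and

$$\tau(x)=\sup\big\{\min\{1,\rho(x,y)\}: y\in X,\ f(x,y)<\eta\big\},\qquad x\in O.$$

The function $\tau$ is positive. It is lower semicontinuous, because the inequality $f(x,y)<\eta$ persists under small changes of $x$, and points outside $O$ are isolated. Consider the usual Lipschitz regularization

$$s(x)=\tfrac12\inf_{z\in X}\{\tau(z)+\rho(x,z)\}.$$

For each $x$ there is $r>0$ such that $\tau>\tau(x)/2$ on $B(x,r)$. Hence

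$$0<\tfrac12\min\{r,\tau(x)/2\}\le s(x)<\tau(x).$$

Thus $\psi(x,y)=\min\{1,\rho(x,y)/s(x)\}$ is a weight. For $x\in O$, there is $y$ with $f(x,y)<\eta$ and $\rho(x,y)>s(x)$. So $O\subset T(f,\eta,\psi)$. □

## 3. A perturbation lemma and its consequences

As in [2, Lemma 3.1], we lower $f(x,\cdot)$ for all $x$ away from one approximate solution. As in [4], porosity comes from keeping the effect proportional to the size of the perturbation. The second case in the proof below is what makes completeness unnecessary.

**Lemma 3.1.** *Let $f\in\mathcal A_0$, $0<2\eta<t$, $\epsilon>0$ and $x_0\in S(f,\eta)$, and let $\psi$ be a weight. There are $g\in\mathcal B$ and a compact set $K\ni x_0$ of diameter at most $\epsilon$ such that:*

(a) *$\|g-f\|\le t$ and $g\le\max\{f,0\}$; moreover, $g\in\mathcal A$ if $f,\psi\in\mathcal A_1$;*

(b) *$S(h,\eta)\cap T(f,\eta,\psi)\subset K$ for every $h\in\mathcal A_0$ with $\|h-g\|<t-2\eta$;*

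(c) *$K=\{x_0\}$ if $x_0$ is isolated or has no compact neighborhood.*

*Proof.* We first construct $K$ and a weight $v$, belonging to $\mathcal A_1$ if $\psi$ does, such that

$$v(x_0,\cdot)=0,\qquad T(f,\eta,\psi)\setminus K\subset T(f,\eta,v). \tag{3.1}$$

*Case 1: $x_0$ has a compact neighborhood.* Choose $s\in(0,\epsilon/2)$ such that $K=B(x_0,s)$ is compact, and equals $\{x_0\}$ if $x_0$ is isolated. Then $v(x,y)=\psi_s(x,x_0)\psi(x,y)$ is as required.

*Case 2: $x_0$ has no compact neighborhood.* Put $K=\{x_0\}$. By continuity at $(x_0,x_0)$, there is $r>0$ with $|f|\le\eta$ on $B(x_0,r)\times B(x_0,r)$. The closed ball $B(x_0,r)$ is not compact, so it contains a sequence $(y_k)$ with no subsequence converging in $X$. After deleting finitely many terms, we find $s>0$ with $\rho(y_k,x_0)\ge2s$ for all $k$. Take $u$ from Lemma 2.3 with $Z=\{x_0\}$, and put

$$v(x,y)=\max\{\psi_s(x,x_0)\psi(x,y),\ u(x,y)\psi_s(x,y)\}.$$

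This is a weight with $v(x_0,\cdot)=0$. Since $v\le\max\{\psi,\psi_s\}$, it has (P2) if $\psi$ does.

Let $x\in T(f,\eta,\psi)$ with $x\ne x_0$. If $\rho(x,x_0)\ge s$, then $v(x,\cdot)\ge\psi(x,\cdot)$, so $x\in T(f,\eta,v)$. If $\rho(x,x_0)<s$, then $x\in B(x_0,r)$ and $\rho(x,y_k)\ge s$ for all $k$. For large $k$ we get $f(x,y_k)\le\eta$ and $v(x,y_k)=1$. This proves (3.1).

In both cases, define

$$g=\theta_\eta\circ f-tv. \tag{3.2}$$

By (2.3) and (3.1), $g(x_0,\cdot)\ge0$, so $g\in\mathcal B$. Also $-t\le g-f\le\eta$, and (a) follows from (2.3). Assertion (c) holds by construction.

Let $\|h-g\|<t-2\eta$ and $x\in T(f,\eta,\psi)\setminus K$. By (3.1), there is $y$ with $f(x,y)\le\eta$ and $v(x,y)=1$. Then $g(x,y)\le\eta-t$, so $h(x,y)<-\eta$. Thus $x\notin S(h,\eta)$, which proves (b). □

Whenever we verify (1.2) for given $t,\lambda\in(0,1)$, we take

$$\eta=(1-\lambda)t/2,\qquad\text{so that}\quad t-2\eta=\lambda t. \tag{3.3}$$

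**Lemma 3.2.** *Let $(\mathcal Y,Q)$ be admissible and let $p\in X$. For $\epsilon\ge0$, let $\mathcal E(Q,p,\epsilon)$ be the set of $f\in\mathcal Y$ such that none of the sets*

$$S(f,\delta)\cap(Q\cup\{p\}),\qquad\delta>0,$$

*lies in a compact set of diameter at most $\epsilon$. Then $\mathcal E(Q,p,\epsilon)$ is strongly porous in $\mathcal Y$ for every $\epsilon>0$. If no point of $X'$ has a compact neighborhood, this also holds for $\epsilon=0$.*

*Proof.* Let $f\in\mathcal E(Q,p,\epsilon)$ and $t,\lambda\in(0,1)$. Take $\eta$ from (3.3) and $\psi$ from Lemma 2.4. If $p\in S(f,\eta)$, put $x_0=p$. Otherwise choose any $x_0\in S(f,\eta)$. In either case, (2.6) gives

$$Q\cup\{p\}\subset T(f,\eta,\psi)\cup\{x_0\}.$$

Apply Lemma 3.1, with $1$ in place of $\epsilon$ if $\epsilon=0$. We obtain $g\in\mathcal Y$ with $\|g-f\|\le t$ and a compact set $K$ such that $S(h,\eta)\cap(Q\cup\{p\})\subset K$ whenever $\|h-g\|<\lambda t$. We have $\operatorname{diam}K\le\epsilon$; for $\epsilon=0$ this follows from Lemma 3.1(c) and the additional assumption. Hence (1.2) holds. □

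**Lemma 3.3.** *If $(\mathcal Y,X')$ is admissible, the functions without solutions form a σ-strongly porous set in $\mathcal Y$.*

*Proof.* Let $\mathcal N_n$ consist of those $f\in\mathcal Y$ without solutions for which no $S(f,\delta)$, $\delta>0$, lies in a compact set of diameter at most $1/n$. By Lemma 2.1, every $f\in\mathcal Y$ without solutions belongs to some $\mathcal N_n$. Fix $f\in\mathcal N_n$ and $t,\lambda\in(0,1)$, and use (3.3).

Suppose that $S(f,\eta)$ contains an isolated point $q$ of $X$. Choose $a>0$ with $\rho(q,y)\ge a$ for all $y\ne q$, and put $g=f+t\psi_a\in\mathcal Y$. If $h\in\mathcal Y$ and $\|h-g\|<t-2\eta$, then $h(q,y)>\eta$ for all $y\ne q$. So $q$ is a solution for $h$, and $h\notin\mathcal N_n$.

Otherwise $S(f,\eta)\subset X'$, and the weight from Lemma 2.4 satisfies $T(f,\eta,\psi)=X$. Lemma 3.1, with $\epsilon=1/n$ and any $x_0\in S(f,\eta)$, then gives (1.2) for $\mathcal N_n$. □

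## 4. Proof of Theorem 1.2

For the necessity of (U), we adapt to bifunctions the interval construction used to describe meager families of sets of integers; see Talagrand [9] and Blass [10].

**Lemma 4.1.** *Let $V$ be an open subset of $\mathcal A_1$ containing a nonnegative function, and let $\mathcal R\subset V$ be residual in $V$. There is a scale $(J_i)$ such that, for every infinite set $M$ of indices, some $f\in\mathcal R$ satisfies*

$$f(x,y)\ge0\quad\text{whenever}\quad\rho(x,y)\notin\bigcup_{i\in M}J_i. \tag{4.1}$$

*Proof.* Choose open dense subsets $G_1\supset G_2\supset\cdots$ of $V$ whose intersection lies in $\mathcal R$. Let $\mathcal D$ be the set of functions in $\mathcal A_1$ that vanish on $\{\rho\le a\}$ for some $a>0$. It is dense in $\mathcal A_1$: by (P2), the function $\operatorname{sign}(f)\max\{|f|-\gamma,0\}$ belongs to $\mathcal D$ for all $f\in\mathcal A_1$ and $\gamma>0$.

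Together with the scale we construct, for every finite set $F$ of positive integers, an open set $V_F\subset V$ and a function $f_F\in V_F$ satisfying (4.1) with $M=F$. Put $V_\emptyset=V$ and $a_0=1$, and let $f_\emptyset\in V$ be nonnegative.

At step $i\ge1$, choose $0<b_i<\min\{a_{i-1},1/i\}$. For each $F\subset\{1,\dots,i-1\}$, choose $t_F>0$ with $f_F+t_F\psi_{b_i}\in V_F$. By density, there is

$$f_{F\cup\{i\}}\in\mathcal D\cap G_i\cap V_F\quad\text{with}\quad\|f_{F\cup\{i\}}-f_F-t_F\psi_{b_i}\|<t_F.$$

Let $V_{F\cup\{i\}}$ be an open ball about this function, of radius less than $1/i$, whose closure lies in $G_i\cap V_F$. Only finitely many functions are introduced at this step. We can therefore choose $a_i\in(0,b_i)$ so that all of them vanish on $\{\rho\le a_i\}$. Put $J_i=[a_i,b_i]$. On $\{\rho\ge b_i\}$ we have $f_{F\cup\{i\}}\ge f_F$. Hence $f_{F\cup\{i\}}$ satisfies (4.1) with $M=F\cup\{i\}$, and the step is complete.

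Let $M=\{i_1<i_2<\cdots\}$ and $F_k=\{i_1,\dots,i_k\}$. The balls $V_{F_k}$ are nested and their radii tend to zero. So the functions $f_{F_k}$ converge uniformly to some

$$f\in\bigcap_k\overline{V_{F_k}}\subset\bigcap_kG_{i_k}\subset\mathcal R.$$

Each $f_{F_k}$ satisfies (4.1) for this $M$, and hence so does $f$. □

*Proof of part* (a). If (E) holds, apply Lemma 3.3.

Suppose that (E) fails. By Lemma 2.2(b), there are $b>0$ and points $x_n\in X'$ satisfying (2.4), with mutual distances greater than $b$. The set $Z=\{x_n:n\ge1\}$ is closed. Take $u$ from Lemma 2.3 with $y_k=x_k$, and put

$$f_*=(1-2u)\psi_b\in\mathcal A_1,\qquad V=\{h\in\mathcal A_1:\|h-f_*\|<1\}.$$

We have $f_*(x_n,y)=1$ whenever $\rho(x_n,y)>b$. By Lemma 2.2(c), $V\subset\mathcal A$, and $\operatorname{diam}S(h,\delta)>b$ for all $h\in V$ and $\delta>0$. So no element of $V$ is well-posed.

Let $x\notin Z$. Since $(x_k)$ has no convergent subsequence, (2.4) shows that $\rho(x,x_k)>b$ for large $k$. Thus $f_*(x,x_k)=-1$ for large $k$. It follows that

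$$S(h,0)\subset Z\qquad\forall h\in V. \tag{4.2}$$

The set $\mathcal C_n=\{h\in\mathcal A_1:x_n\in S(h,0)\}$ is closed in $\mathcal A_1$, and we claim that its interior is empty. Let $h\in\mathcal C_n$ and $t>0$. As $x_n\in X'$, there is $y\ne x_n$ with $h(x_n,y)<t$. Then $h-t\psi_s\notin\mathcal C_n$ for $s=\rho(x_n,y)$, which proves the claim. By (4.2), the residual subset $V\setminus\bigcup_n\mathcal C_n$ of $V$ consists of functions without solutions. □

*Proof of part* (b). Suppose that (U) holds, and put

$$Q_k=\{x\in X:D(x)\cap J_i\neq\emptyset\ \ \forall i\ge k\}.$$

These sets are thick, increase with $k$, and cover $X\setminus\{p\}$. If $f\in\mathcal A$ has two distinct solutions, then for some $k$ and $n$ both lie in $Q_k\cup\{p\}$ and their distance exceeds $1/n$. Thus $f\in\mathcal E(Q_k,p,1/n)$, and Lemma 3.2 gives the first assertion.

Suppose that (U) fails. Then $X$ is not thick. Take $b$ from Lemma 2.2(b) with $Q=X$. By Lemma 2.2(c),

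$$V=\{h\in\mathcal A_1:\|h-\psi_b\|<1\}\subset\mathcal A. \tag{4.3}$$

Assume that the functions with more than one solution are meager in $\mathcal A$. Then the set $\mathcal R$ of functions in $V$ with at most one solution is residual in $V$. Let $(J_i)$ be the scale from Lemma 4.1.

Since (U) fails, there are $x\in X$ and an infinite set $M_1$ such that $D(x)$ misses $J_i$ for all $i\in M_1$. The intervals $(J_i)_{i\in M_1}$ again form a scale. Apply the failure of (U) to this scale with $p=x$. We obtain $x'\ne x$ and an infinite set $M\subset M_1$ such that $D(x')$ misses $J_i$ for all $i\in M$. For this $M$, both $x$ and $x'$ are solutions for the function $f\in\mathcal R$ in (4.1). This contradiction completes the proof. □

## 5. Proofs of Theorems 1.1 and 1.3

We make two observations.

First, assume either that $\mathcal Y=\mathcal A$ and (W) holds, or that $\mathcal Y=\mathcal B$ and $X$ has at most one isolated point. By Lemma 2.2(a),

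$$(\mathcal Y,X')\text{ is admissible, and }X=X'\cup\{p\}\text{ for some }p\in X. \tag{5.1}$$

By Lemma 2.1, every ill-posed $f\in\mathcal Y$ belongs to $\bigcup_n\mathcal E(X',p,1/n)$. By Lemma 3.2, this union is σ-strongly porous in $\mathcal Y$.

Second, assume that $X$ has two distinct isolated points $q_1,q_2$. Choose $a>0$ with $B(q_j,a)=\{q_j\}$ for $j=1,2$. Then $\psi_a\in\mathcal A$, and both points are solutions for every $h\in\mathcal A_0$ with $\|h-\psi_a\|<1$.

Theorem 1.3 follows from these observations and Lemma 3.3.

In Theorem 1.1, the first observation shows that (a) implies (b). Since $\mathcal A$ is complete, (b) implies (c) and (d). Conversely, assume (c) or (d). Then (E) holds by Theorem 1.2(a) and the Baire category theorem, and $X$ has at most one isolated point by the second observation. Lemma 2.2(a) now gives (W). □

## 6. Proofs of Theorems 1.4 and 1.5

*Proof of Theorem 1.4.* By (5.1), the set of nonrigid elements of $\mathcal Y$ is $\mathcal E(X',p,0)$. So (a) implies (b) by Lemma 3.2, and (b) implies (c) by Lemma 2.1.

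Suppose that (a) fails at $z\in X'$. As $X$ has at most one isolated point, there is $r>0$ such that $K=B(z,2r)$ is compact and lies in $X'$. Put

$$f_*(x,y)=\frac{\rho(y,z)-\rho(x,z)}{r}.$$

This function has (P2) and the solution $z$, so it belongs to $\mathcal A$. Let $h\in\mathcal Y$ with $\|h-f_*\|<1/2$, let $\eta\in(0,1/2)$, and choose $x_0\in S(h,\eta)$. Then $f_*(x_0,z)>-1$, that is, $\rho(x_0,z)<r$. Moreover,

$$h(x,y)>0\qquad\text{if }\rho(x,z)<r\text{ and }y\notin K. \tag{6.1}$$

The function $h$ is uniformly continuous on $K\times K$, and $x_0$ is not isolated. So there is $x_1\ne x_0$ with $\rho(x_1,z)<r$ and $h(x_1,y)\ge-2\eta$ for all $y\in K$. By (6.1), $x_1\in S(h,2\eta)$.

Thus $\theta_{2\eta}\circ h$ belongs to $\mathcal Y$, has the two solutions $x_0$ and $x_1$, and lies within $2\eta$ of $h$. The ill-posed functions are therefore dense in a neighborhood of $f_*$, and (c) fails. □

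*Proof of Theorem 1.5.* We claim that $f\in\mathcal A$ belongs to $\partial\mathcal A$ if and only if

$$\text{for every }\gamma>0\text{ there is a weight }\psi\in\mathcal A_1\text{ with }T(f,\gamma,\psi)=X. \tag{6.2}$$

If (6.2) holds, then $S(f-2\gamma\psi,\gamma/2)=\emptyset$, so $f$ is a limit of elements of $\mathcal A_1\setminus\mathcal A$. Conversely, let $f\in\partial\mathcal A$ and $\gamma>0$. Choose $h\in\mathcal A_1\setminus\mathcal A$ with $\|h-f\|\le\gamma$, and $\delta>0$ with $S(h,\delta)=\emptyset$. Choose $s>0$ such that $|h|\le\delta$ on $\{\rho\le s\}$. For each $x$ there is $y$ with $h(x,y)<-\delta$. Then $\psi_s(x,y)=1$ and $f(x,y)\le\gamma$. The claim is proved.

Let $\mathcal E_n$ be the set of $f\in\partial\mathcal A$ for which no $S(f,\delta)$, $\delta>0$, lies in a compact set of diameter at most $1/n$. By Lemma 2.1, these sets cover the ill-posed elements of $\partial\mathcal A$.

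Fix $f\in\mathcal E_n$ and $t,\lambda\in(0,1)$, and use (3.3). Apply Lemma 3.1 with $\epsilon=1/n$, any $x_0\in S(f,\eta)$, and the weight given by (6.2) for $\gamma=\eta$. We obtain $g\in\mathcal A$ with $\|g-f\|\le t$ such that $\|h-g\|<\lambda t$ implies $h\notin\mathcal E_n$. Since $g\le\max\{f,0\}$, we have $T(f,\gamma,\psi)\subset T(g,\gamma,\psi)$ for all $\gamma>0$ and all weights $\psi$. So $g$ satisfies (6.2), and $g\in\partial\mathcal A$. Hence $\mathcal E_n$ is strongly porous in $\partial\mathcal A$.

If $X$ is thick, Lemma 2.4 gives (6.2) for every $f\in\mathcal A$, so $\partial\mathcal A=\mathcal A$. If $X$ is not thick, Lemma 2.2 gives the inclusion (4.3), so $\mathcal A$ has interior points in $\mathcal A_1$. □

## 7. Examples

**Example 7.1.** Every compact space satisfies (E). Indeed, for fixed $b>0$, the open sets $\{x:D(x)\cap(a,b)\ne\emptyset\}$ increase as $a$ decreases to $0$, and they cover the compact set $X'$. So a compact space satisfies (W) exactly when it has at most one isolated point. This applies to the middle-thirds Cantor set, which fails (P3) because $D(0)$ misses $(3^{-k},2\cdot3^{-k})$ for all $k\ge1$.

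**Example 7.2.** The rationals $\mathbb Q$ and all infinite-dimensional normed spaces satisfy (W) and have no compact neighborhoods. By Theorem 1.4, on these spaces all elements of $\mathcal A$ outside a single strongly porous set are rigid. In contrast, $\mathbb Q$ has no dense completely metrizable subspace, so the minimization of bounded continuous functions on $\mathbb Q$ is not generically well-posed [8].

**Example 7.3.** The closed set $X=\bigcup_{n\ge2}[n,n+1/n]\subset\mathbb R$ satisfies (U), since each $D(x)$ contains an interval $[0,c]$ with $c>0$. It fails (E), since $D(n)$ misses $(1/n,1/2)$ for $n\ge3$. Thus generic existence in $\mathcal A$ can fail on a complete space without isolated points. A two-point space satisfies (E) but not (U), so the two conditions are independent.

**Example 7.4.** Let $X$ be the set of sequences of positive integers. For $x\ne y$, put $\rho(x,y)=2^{-(x_1+\cdots+x_k)}$, where $k\ge0$ is the length of their longest common initial segment. This is a complete ultrametric space without isolated points, and

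$$D(x)=\{0\}\cup\{2^{-(x_1+\cdots+x_k)}:k\ge0\}.$$

Given a scale and any $x_1$, we can choose $x_2,x_3,\dots$ successively so large that $D(x)$ misses infinitely many of its intervals. So (U) fails. Generic uniqueness in $\mathcal A$ can therefore also fail on a complete space without isolated points.
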